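# The Cost of Approximating the Gittins Index by Sampling as the Discount Factor Tends to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for the Gittins index is constructed for a bandit process on an arbitrary state space whose transitions are available only through a simulator. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. For rewards in $[0,1]$, any fixed radius below $1/2$, and confidence level $1-\delta$, the interval uses $H^2\exp(O(\sqrt{\log H}))\log(1/\delta)$ simulated transitions. The corresponding guarantee for the interval of Baas, Boucherie and Braaksma is exponential in $H^2$. It is also proved that every method needs $H^2\exp(\Omega(\sqrt{\log H}))\log(1/\delta)$ transitions in the worst case. The optimal exponent of $H$ is therefore two, and the remaining factor is determined up to the constant in its exponent.

**Keywords:** Gittins Index · Multi-Armed Bandits · Optimal Stopping · Bernoulli Factories · Sample Complexity

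## 1 Introduction

In a family of alternative bandit processes, one of several independent Markov reward processes is advanced in each period. Gittins (1979) showed that expected discounted reward is maximized by always advancing a process of largest index. For finite chains with known transition probabilities, many algorithms compute this index (Chakravorty and Mahajan, 2014). In Bayesian applications the state is often a posterior distribution, and one may be able to do little more than simulate its evolution.

Baas, Boucherie and Braaksma (2023) studied this setting. Their Theorem 5 gives a finite-sample confidence interval for the index, based on stochastic root finding and the optimal stopping expansion of Chen and Goldberg (2018). An interval of radius $\varepsilon$ requires a normalized stopping value to be computed with error $\xi$ of order $\varepsilon/H$. For horizon $T$, Corollary 2 of Chen and Goldberg guarantees this with $\exp(O(\xi^{-2}))T^{O(1/\xi)}$ samples. At fixed radius and confidence level, the resulting bound is $\exp(O(H^2))$.

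Methods for general Markov decision processes also apply. Sparse sampling (Kearns, Mansour and Ng, 2002) has a cost independent of the state space. The multilevel method of Beck et al. (2023) is polynomial in $1/\varepsilon$ for fixed $\gamma$. Belomestny (2026) uses it to obtain the bound $\exp(O(H\log(H/\varepsilon)))$ for problems with two actions, and proves a matching lower bound for that class in high dimension. All these guarantees are at least exponential in $H$. Even estimating one normalized expectation to within $\varepsilon/H$ by averaging takes of order $H^2$ paths of length $H$, hence $H^3$ transitions.

This paper determines the dependence on the discount factor. Let $Q(\gamma,\varepsilon,\delta)$ be the number of simulated transitions needed for an interval of radius $\varepsilon$ and level $1-\delta$. For every fixed $\varepsilon\in(0,1/2)$, we show that
$$
Q(\gamma,\varepsilon,\delta)=H^2\,e^{\Theta(\sqrt{\log H})}\,\log(1/\delta)\qquad(\gamma\uparrow1),\tag{1}
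$$
uniformly in $\delta\le 1/4$. The upper bound represents stopping values as success probabilities of coins, so that a value of order $1/H$ can be detected with $O(H)$ flips. The main difficulty is that the coins are nested to a depth of order $\log H$. A constant overhead at each depth would already increase the exponent of $H$.

Several tools come from earlier work. The interpretation of the index through termination probabilities is used by Sonin (2008). Transformations of coins are known as Bernoulli factories (Keane and O'Brien, 1994), and races and random walks of the kind used here appear in Huber (2015) and Dughmi et al. (2017). The lower bound uses samplers that postpone reading a hidden bit. This technique comes from composition theorems in query complexity (Gavinsky et al., 2018; Ben-David and Blais, 2020; Ben-David et al., 2022). Every property of these tools that we need is derived below.

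Section 2 specifies the model, and Section 3 collects preliminary results. Section 4 constructs the confidence interval and bounds its cost. Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in Appendix A, and Appendix B lists the main notation.

## 2 Bandit process and sampling model

The index depends on a single arm. Let $(S_t)_{t\ge0}$ be a Markov chain on a Borel space, with a measurable reward function $R$.

**Assumption 1.** The rewards satisfy $0\le R\le1$.

Remark 1 treats general rewards. For an initial state $s$ and a stopping time $\tau$, which may be infinite, put
$$
G(\tau)=(1-\gamma)\,\mathbb E_s\sum_{t<\tau}\gamma^tR(S_t),\qquad D(\tau)=1-\mathbb E_s\gamma^\tau .
$$
The Gittins index is $\nu(s)=\sup_{\tau\ge1}G(\tau)/D(\tau)$.

An algorithm knows $\gamma$ and can evaluate $R$. It may call the simulator at the initial state or at any state returned by an earlier call. Each call returns an independent draw of the next state.

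**Definition 1.** $Q(\gamma,\varepsilon,\delta)$ is the least $Q$ for which some algorithm has the following property. For every arm satisfying Assumption 1 and every $s$, it makes at most $Q$ calls and returns $\hat\nu$ with $\mathbb P(|\hat\nu-\nu(s)|\le\varepsilon)\ge1-\delta$.

We simulate discounting by a *game*. In each period the game ends with probability $1-\gamma$, and then pays a Bernoulli prize with mean $R(S_t)$. Otherwise the chain makes a transition. Thus $G(\tau)$ is the probability of winning the prize in the first $\tau$ periods.

## 3 Preliminaries

### 3.1 A geometric grid of stopping times

Fix a power of two $k\ge32$. Let $J=\lceil\log_2(H+1)\rceil$ and $n=kJ$. For $j\ge 0$ define
$$
\ell_j=2^{\lfloor j/k\rfloor},\qquad t_j=\sum_{i<j}\ell_i,\qquad d_j=1-\gamma^{\ell_j},\qquad u_j=2^{j/k}/H .
$$
*Stage* $j$ consists of the periods $t_j,\dots,t_{j+1}-1$. We have
$$
kH\le t_n\le4kH,\qquad \ell_j-1\le t_j/k,\qquad u_j/5\le d_j\le u_j\quad(j<n).\tag{2}
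$$
The lower bound on $d_j$ follows from $\ell_j\le2H$ and $1-e^{-x}\ge0.4x$ on $[0,2]$.

Define the monotone affine operators
$$
(P_jv)(s)=\mathbb E_s\Big[(1-\gamma)\sum_{t<\ell_j}\gamma^tR(S_t)+\gamma^{\ell_j}v(S_{\ell_j})\Big].
$$
They satisfy $P_j(v+x)\le P_jv+x$ for constants $x\ge0$. For a charge $\mu\ge0$, let
$$
U_n^\mu=0,\qquad U_j^\mu=(P_jU_{j+1}^\mu-\mu d_j)^+ .\tag{3}
$$
By backward induction, $U_0^\mu(s)$ is the maximum of $G(\tau)-\mu D(\tau)$ over stopping times with values in $\{t_0,\dots,t_n\}$.

**Lemma 1.** If $\nu(s)\le\mu$, then $U_0^\mu(s)=0$. If $\nu(s)>\mu+6/k$, then $U_0^\mu(s)\ge4/(kH)$.

*Proof.* The first statement follows from the definition of $\nu$. For the second, take $\tau\ge1$ with $G(\tau)/D(\tau)>\mu+6/k$. Round $\tau\wedge t_n$ up to the grid, obtaining a stopping time $\tau'$.

By (2), $\tau'\le(1+1/k)\tau$. Concavity of $x\mapsto1-\gamma^x$ gives $D(\tau')\le(1+1/k)D(\tau)$. Since $\gamma^{t_n}\le e^{-k}$ and $D(\tau)\ge(1-\gamma^{t_n})\mathbb P(\tau>t_n)$,
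$$
G(\tau')\ge G(\tau)-\gamma^{t_n}\mathbb P(\tau>t_n)\ge G(\tau)-D(\tau)/k .
$$
Hence $G(\tau')/D(\tau')\ge\mu+4/k$. Finally, $D(\tau')\ge1/H$. ∎

### 3.2 Three Bernoulli factories

Suppose that independent flips of a coin with unknown mean $p$ are available, and let $N,c>0$ be known.

* **Test$(p,N)$** draws a Poisson variable with mean $N$ and flips at most that many times, stopping at the first head. It passes if a head occurs.
* **Race$(p,c)$** repeats the following round. With probability $c/(1+c)$ it returns 0. Otherwise it flips the coin and returns 1 if the result is a head.
* **Walk$(p,c)$** runs a walk on $\{0,\dots,k\}$ from 1, moving up when an independent Race$(p,c)$ returns 1 and down otherwise. It returns 1 on reaching $k$ and 0 on reaching 0.

Write $f_c(p)=p\,\mathbb P(\mathrm{Walk}(p,c)=1)$.

**Lemma 2.** Test passes with probability $1-e^{-Np}$, and Race returns 1 with probability $p/(p+c)$. The expected numbers of flips of Test, Race and Walk, multiplied by $p$, are at most $\min(1,Np)$, $1$ and $2k$, respectively. The function $f_c$ is nondecreasing, and
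$$
(p-c)^+\le f_c(p)\le(p-c)^++c/k,\qquad f_c(p)\le p^2/(p+c).\tag{4}
$$

*Proof.* The two success probabilities follow by direct calculation. By Wald's identity, $p$ times the expected number of flips is the expected number of heads. This gives the bounds for Test and Race.

For $p>0$ put $q=c/p$ and $Z_i=1+q+\dots+q^{i-1}$. By the gambler's ruin formulas, Walk succeeds with probability $1/Z_k$, and its expected number of steps is $(1+q)\sum_{i=1}^{k-1}Z_i/Z_k\le2k$. Thus $f_c(p)=p/Z_k$ is nondecreasing and at most $p/Z_2$. Also $f_c(p)-(p-c)=cq^{k-1}/Z_k\ge0$, which is at most $c/k$ if $p\ge c$. If $p\le c$, then $f_c(p)\le p/k\le c/k$. ∎

## 4 Gittins index approximation

Fix a charge $\lambda\in[20/k,1]$, and set
$$
A=32k,\qquad m=k\log_2A,\qquad K=64k^3+k\lceil\sqrt J\,\rceil,\qquad B=10kK,
$$
$$
c_j=\lambda d_j,\qquad N_j=1/(Ku_j).
$$

By (4), one step of (3) can be approximated by flipping a coin for the continuation value and confirming each head with a Walk. Doing so at every stage is too expensive. We therefore build coins at *levels* $1,\dots,B$ of increasing cost. If a short test indicates that the value is large compared with the charge, a head is confirmed by a single Race, using a coin that looks $m$ stages ahead. Otherwise we fall back on a lower level, where a longer test and a Walk are affordable.

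**Sampling procedure.** Coin$(j,s,b)$ returns bits $Y_1,\dots,Y_b$, one for each level up to $b$. Write $V_{j,e}(s)=\mathbb E Y_e$. By backward induction from the construction below, this mean does not depend on $b\ge e$. For $j=n$, all bits are zero.

For $j<j'\le n$, the auxiliary procedure Step$(j,j',s,b)$ plays stages $j,\dots,j'-1$ of the game from $s$. If the game ends, it returns $b$ copies of the prize. Otherwise it returns Coin$(j',s',b)$, where $s'$ is the state reached.

Fix $j<n$ and $s$, and let $j^+=\min(j+m,n)$. The last bits of Step$(j,j+1,s,e)$ and Step$(j,j^+,s,e)$ are coins with respective means
$$
p_e=(P_jV_{j+1,e})(s),\qquad a_e=(P_j\cdots P_{j^+-1}V_{j^+,e})(s).
$$
Coin$(j,s,b)$ first draws $(X_1,\dots,X_b)=\mathrm{Step}(j,j+1,s,b)$. For each $e\le b$, it then proceeds as follows, with fresh randomness.

1. Consider the independent tests
$$T_0=\mathrm{Test}(a_e,N_j),\qquad T_r=\mathrm{Test}(p_{e-r},2^rN_j)\quad(1\le r<e).$$
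Let $r^*$ be the smallest index of a passing test, or $\infty$ if there is none.
2. If $r^*=\infty$ or $X_{e-r^*}=0$, set $Y_e=0$.
3. Otherwise set $Y_e=\mathrm{Race}(a_e,c_j)$ if $r^*=0$, and $Y_e=\mathrm{Walk}(p_{e-r^*},c_j)$ if $r^*\ge1$.

The tests are evaluated lazily, in the order $r=e-1,\dots,0$. Keep a candidate index, initially empty. Run $T_r$ only if $X_{e-r}=1$ or the candidate is nonempty. If it passes, set the candidate to $r$ when $X_{e-r}=1$, and empty it otherwise. A skipped test could not have changed the candidate. The final candidate is therefore $r^*$ in case 3 and empty in case 2.

The construction gives
$$
V_{j,e}(s)=\mathbb E F_e(r^*),\qquad F_e(0)=\frac{p_ea_e}{a_e+c_j},\qquad F_e(r)=f_{c_j}(p_{e-r})\quad(1\le r<e),\tag{5}
$$
with $F_e(r)=0$ for $r\ge e$.

### 4.1 Finite-time error bounds

We first record that higher levels have larger means.

**Lemma 3.** For $j<n$, the quantities $V_{j,e}$, $p_e$ and $a_e$ are nondecreasing in $e$. Moreover, $V_{j,e}(s)\le p_e\le a_e$ and $F_e(0)\ge f_{c_j}(p_e)$.

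*Proof.* Suppose the claims hold at all later stages. Then $p_e$ and $a_e$ are nondecreasing. Iterating $V_{i,e}\le P_iV_{i+1,e}$ gives $p_e\le a_e$. By (4),
$$F_e(0)\ge p_e^2/(p_e+c_j)\ge f_{c_j}(p_e).$$
Hence $F_e(r)$ is nonincreasing in $r$ and nondecreasing in $e$. Raising $e$ adds a test and does not decrease any passing probability, so it makes $r^*$ stochastically smaller. By (5), $V_{j,e}$ is nondecreasing in $e$ and is at most $F_e(0)\le p_e$. ∎

From now on, write
$$
U_j=U_j^{\lambda-20/k},\qquad \bar a_j=U_j+64k^2u_j .
$$
We have $P_iU_{i+1}\le U_i+u_i$ by (3). Since $1-2^{-1/k}\ge1/(2k)$, also $\sum_{i=j}^{j+m}u_i\le2kAu_j=64k^2u_j$. Therefore
$$
P_j\cdots P_{j^+-1}U_{j^+}+u_{j^+}\le\bar a_j .\tag{6}
$$

The next theorem shows that the bias of the coins amounts to a small change in the charge.

**Theorem 1 (Bias bound).** For all $j\le n$ and $e\le B$,
$$
V_{j,e}\le U_j+2u_j/k,\qquad V_{j,B}\ge U_j^{\lambda+1/k}.
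$$
In addition, $a_e\le\bar a_j(s)$ at each stage $j<n$ and state $s$.

*Proof.* We prove the upper bounds by backward induction, suppressing $s$. The case $j=n$ is immediate. The induction hypothesis and (6) give $a_e\le\bar a_j$. Since $u_{j+1}\le10d_j$, the hypothesis also gives
$$
p_e\le U_j+(\lambda-20/k)d_j+2u_{j+1}/k\le U_j+c_j .
$$
Thus $F_e(r)\le U_j+c_j/k$ for $r\ge1$, by (4), while
$$
F_e(0)\le\frac{(U_j+c_j)\bar a_j}{\bar a_j+c_j}\le U_j+\frac{64k^2u_jc_j}{\bar a_j}.
$$
As $\mathbb P(r^*=0)\le N_j\bar a_j$, we obtain
$$V_{j,e}\le U_j+c_j(64k^2/K+1/k)\le U_j+2u_j/k.$$

For the lower bound we sum over the levels. Put $p_0=0$ and $v_e=(p_e-c_j)^+$. By (4) and Lemma 3, $F_b(r)\ge v_{b-r}$ for $0\le r<b$. At level $b$, the event $r^*>b-e$ requires $T_{b-e}$ to fail. This has probability at most $\exp(-2^{b-e}N_jp_e)$, where for $e=b$ we use $a_b\ge p_b$. Telescoping, and using $0\le v_e-v_{e-1}\le p_e-p_{e-1}$, gives
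$$
v_b-V_{j,b}\le\sum_{e=1}^b(p_e-p_{e-1})\exp(-2^{b-e}N_jp_e).
$$
Sum over $b$ and group the terms by $r=b-e$. Each group is a lower Riemann sum, so
$$
\sum_{b=1}^B(v_b-V_{j,b})\le\sum_{r\ge0}\int_0^\infty \exp(-2^rN_jx)\,dx=2Ku_j\le Bd_j/k .
$$
Because $P_j$ is affine, the averages $\bar V_j=B^{-1}\sum_bV_{j,b}\ge 0$ satisfy
$$\bar V_j\ge P_j\bar V_{j+1}-(\lambda+1/k)d_j.$$
Comparison with (3) gives $\bar V_j\ge U_j^{\lambda+1/k}$, and Lemma 3 gives $V_{j,B}\ge\bar V_j$. ∎

### 4.2 Simulation cost and confidence interval

Let $\Gamma=1024k^2$ and $\alpha_j=(1+1000k^2/K)^{n-j}$.

**Theorem 2 (Cost bound).** The expected number of simulator calls made by Coin$(0,s,B)$ is at most
$$t_n\Gamma^B\alpha_0\,\big(1+AN_0U_0(s)\big).$$

*Proof.* See Appendix A. We show inductively that the cost at stage $j$ is bounded by an affine function of $U_j$. Additional flips are triggered only by heads, so their cost is of order $N_j\bar a_j$. The part proportional to $U_j$ is absorbed by the geometric decrease of $N_j$. The rest contributes a factor $1+O(k^2/K)$ per stage. ∎

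For fixed $k$, we have $\Gamma^B\alpha_0=\exp(O(K+J/K))$. This explains the choice of $K$ and leads to the first main result.

**Theorem 3 (Finite-time confidence interval).** There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1)$, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1/4]$. Under Assumption 1, one can compute $\hat\nu$ such that $\nu(s)\in[\hat\nu-\varepsilon,\hat\nu+\varepsilon]$ with probability at least $1-\delta$, always using at most
$$
H^2\log(1/\delta)\,\exp\!\Big(C\log(1/\varepsilon)\big(\varepsilon^{-2}\sqrt{\log H}+\varepsilon^{-4}\big)\Big)
$$
simulator calls.

*Proof.* Let $k$ be the smallest power of two with $k\ge20/\varepsilon$. Put $M=\lceil20kH\rceil$ and $x=M/(kH)\ge20$. For a given $\lambda$, draw $M$ independent copies of the bit $Y_B$ from Coin$(0,s,B)$. Answer *high* if at least $3x$ of them equal 1, and *low* otherwise. If the number of calls is about to exceed $10Mt_n\Gamma^B\alpha_0$, abort and answer *high*.

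Suppose $\nu(s)\le\lambda-20/k$. Then $U_0(s)=0$ by Lemma 1. By Theorem 2 and Markov's inequality, the run is aborted with probability at most $1/10$. By Theorem 1, the count in an uninterrupted run is binomial with mean at most $2x$. By Chebyshev's inequality it reaches $3x$ with probability at most $2/x\le1/10$. The answer is thus *low* with probability at least $4/5$.

Suppose $\nu(s)>\lambda+7/k$. By Lemma 1 and Theorem 1, the mean count is at least $4x$. The count falls below $3x$ with probability at most $4/x$. The answer is thus *high* with probability at least $4/5$.

For each $\lambda\in\{20/k,21/k,\dots,1\}$, take the majority of $O(\log(k/\delta))$ independent answers. With probability at least $1-\delta$, the majority is correct at every $\lambda$ covered by one of the two cases. Let $\hat\nu$ be the largest $\lambda$ with majority *high*, or $19/k$ if there is none. On that event,
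$$\hat\nu-20/k\le\nu(s)\le\hat\nu+8/k.$$

The total number of calls is $O(k^3H^2\log(k/\delta)\,\Gamma^B\alpha_0)$. The stated bound follows from $\log\alpha_0\le1000k^2\sqrt J$ and $B=O(k^4+k^2\sqrt J)$. ∎

**Remark 1 (General rewards).** Suppose only that $\mathbb E_s\sum_t\gamma^t|R(S_t)|<\infty$. Clip the rewards to an interval $[R_\ell,R_u]$. Since $\sum_{t<\tau}\gamma^t\ge1$, this changes the index by at most
$$
\eta=\mathbb E_s\sum_t\gamma^t\operatorname{dist}\big(R(S_t),[R_\ell,R_u]\big).
$$
By dominated convergence, $\eta$ tends to zero as the interval grows. After rescaling, Theorem 3 gives a confidence interval of radius $\varepsilon(R_u-R_\ell)+\eta$.

We use clipping because the exit-time bound in Theorem 3 of the 2023 preprint of Baas et al. does not hold as stated. Let a state of reward 0 lead to an absorbing state of reward 2 with probability $0.01$, and otherwise to one of reward 0. Take $\gamma=0.999$, the range $[0,1]$, and a long truncation horizon. The truncated index is 0 and the stated error bound is about $0.02$, whereas $\nu(s)>1.8$.

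## 5 Lower bound

Fix $\varepsilon\in(0,1/2)$ and let $\lambda=(1-2\varepsilon)/5$. Throughout this section, $H$ is sufficiently large in terms of $\varepsilon$.

### 5.1 A random family of bandit processes

Let $\beta=\lambda^2/68$. Choose the integer $L\ge3$ so that $\theta=2^{-L}$ satisfies $\beta/4<\theta^2\log H\le\beta$. For $1\le i\le L$, put
$$
y_i=2^i\theta^2,\qquad x_i=\theta y_i,\qquad \pi_i=2^{-i-1}.
$$
Let $\rho=4\theta^2$ and $\pi_0=1-\rho-\sum_{i=1}^L\pi_i$. Then
$$
x_i\le\theta^2,\qquad \sum_ix_i\le2\theta^2,\qquad \pi_iy_i=\theta^2/2,\qquad \pi_0\ge1/2.\tag{7}
$$

A *block* is a tree whose root has $W$ children, called *hubs*. Each hub is the root of a complete $W$-ary tree with $L$ layers of edges. The root of the block carries a bit. If it is 0, all hubs are ordinary. If it is 1, the hubs receive independent types according to the table. Given the types, edges are marked independently.

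| Type of hub | Probability | Marking probabilities below the hub |
|---|---|---|
| ordinary | $\pi_0$ | $x_l$ in each layer $l$ |
| full | $\rho$ | $1$ in every layer |
| $i$-dense | $\pi_i\theta$ | $y_i$ in layer $i$, and $x_l$ in layers $l\ne i$ |
| $i$-empty | $\pi_i(1-\theta)$ | $0$ in layer $i$, and $x_l$ in layers $l\ne i$ |

A leaf of the block receives bit 1 exactly when the path from its hub contains a marked edge.

Define
$$
\varphi=\rho+\sum_{i=1}^L\pi_i\theta y_i=\rho(1+L\theta/8),
$$
so that $4\theta^2\le\varphi\le8\theta^2\le\theta$. Let $g$ be the largest integer with $\theta H\varphi^g\ge4$, and put $w_j=H\varphi^{g-j}$ for $0\le j\le g$. For large $H$, these definitions give
$$
\varphi^{-g}\ge\theta^3H,\qquad \tfrac12\log H\le gL\le2\log H,\qquad x_1w_1\ge1,\qquad w_0\ge4/\theta .\tag{8}
$$

Stack $g$ generations of blocks, using each leaf and its bit as the root of a block in the next generation. Let $z$ be the bit at the top root $s$. The chain starts at $s$ and moves down the tree, choosing children uniformly. A move from a block root to a hub takes one period. By inserting deterministic intermediate states before the random choice, we make a move across layer $i$ in generation $j\in\{1,\dots,g\}$ take
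$$
\Delta_{j,i}=\lceil8x_iw_j/\lambda\rceil\le9x_iw_j/\lambda
$$
periods. Each final leaf is the first state of a deterministic corridor of $h=\lceil\lambda H\rceil$ states. The corridor leads to an absorbing state whose reward is the bit of that leaf. All other rewards are zero.

Each realization of the types and marks defines a finite arm satisfying Assumption 1. Two realizations differ only in the last transitions of the corridors.

Let $\kappa=1+g^{-2}$. Call a realization *regular* if, at every vertex, the proportions of hub types or of marked outgoing edges are within a factor $\kappa$ of their prescribed probabilities. The number of vertices is polynomial in $W$, and each condition fails with probability exponentially small in $W$. We can therefore choose $W$ so that, for either $z$, the realization is regular with probability at least $1-\delta/2$.

### 5.2 Sample complexity

The top bit determines whether the index is small or large.

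**Lemma 4.** In a regular realization, $\nu(s)\le\lambda$ if $z=0$, and $\nu(s)\ge1-3\lambda$ if $z=1$.

*Proof.* See Appendix A. The charge paid during the delays cancels the value of ordinary marks. Full and dense hubs pass on a fraction $\varphi$ of the value in each generation, at a small total cost in time. ∎

A *sampler* answers adaptively chosen queries for the bits of final leaves, and may read $z$ while doing so. It is *exact* if, for both values of $z$ and every query strategy, its answers have the same joint law as answers from a tree drawn in advance.

**Lemma 5.** There is an exact sampler with the following property. As long as it has not read $z$, its conditional probability of reading $z$ during the next query, given the entire past, is at most $\zeta=\big(\rho(1+\theta^2)\big)^g$.

*Proof.* See Appendix A. The first query below a hub cannot distinguish the mixture of dense and empty types from the ordinary type. Further queries below that hub reveal the difference at rate at most $\rho$. The rates of successive generations multiply. ∎

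Thus value decreases by the factor $\varphi$ per generation, while information decreases by the slightly smaller factor $\rho(1+\theta^2)$. The difference accumulates.

**Theorem 4 (Lower bound).** For every $\varepsilon\in(0,1/2)$ there are $c_\varepsilon>0$ and $H_\varepsilon$ such that, for $H\ge H_\varepsilon$ and $\delta\in(0,1/4]$,
$$
Q(\gamma,\varepsilon,\delta)\ge H^2\exp\!\big(c_\varepsilon\sqrt{\log H}\big)\log(1/\delta).
$$

*Proof.* Take an algorithm as in Definition 1 that makes at most $Q$ calls. By Lemma 4, the indices of regular realizations with different $z$ are separated by at least $1-4\lambda>2\varepsilon$. Thresholding the output therefore identifies $z$ with error probability at most $3\delta/2$, for either $z$.

Learning the bit of a final leaf requires $h$ calls in its corridor. Hence the algorithm asks for at most $Q/h$ distinct bits. Supply them with the sampler of Lemma 5, using the same randomness for $z=0$ and $z=1$. With probability at least $(1-\zeta)^{Q/h}$, the bit $z$ is never read. The two runs then agree, so one of them errs. It follows that $3\delta\ge\exp(-2\zeta Q/h)$, and hence
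$$
Q\ge\frac{h}{2\zeta}\log\frac1{3\delta}\ge\frac{\lambda H}{10\,\zeta}\log\frac1\delta .
$$
By (8), for large $H$,
$$
\frac1\zeta=\varphi^{-g}\Big(\frac{1+L\theta/8}{1+\theta^2}\Big)^g\ge\theta^3H\exp(gL\theta/10)\ge\theta^3H\exp(\theta\log H/20).
$$
The result follows from $\theta\ge\frac12\sqrt{\beta/\log H}$. ∎

**Corollary 1.** For every fixed $\varepsilon\in(0,1/2)$, relation (1) holds uniformly in $\delta\in(0,1/4]$.

*Proof.* Combine Theorems 3 and 4. ∎

## 6 Discussion and conclusion

At fixed accuracy and confidence level, the Gittins index of an arbitrary bounded arm can be estimated with $H^{2+o(1)}$ simulated transitions. No density, smoothness or gap condition is needed. Theorem 4 shows that the exponent two is optimal, and that no bound of the form $H^2(\log H)^C$ is possible. The upper bound remains $H^{2+o(1)}$ when the radius shrinks slowly, for example when $\varepsilon\ge(\log H)^{-1/5}$.

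The result is sharp in the discount factor and the confidence level, but not in the radius. For fixed $\gamma$ and $\varepsilon\to0$, the multilevel method of Beck et al. (2023) has a better bound. Our constants are large, and we make no claim about numerical performance. The lower bound concerns general bandit processes, so particular Bayesian models may be much easier. The optimal joint dependence on $\gamma$ and $\varepsilon$ is not determined here.

## Appendix A: Proofs

### Proof of Theorem 2

A branch of the recursion terminates when the game ends or stage $n$ is reached. Every simulator call lies on a branch, and each branch contains at most $t_n$ calls. It therefore suffices to show that the expected number $\Lambda_{j,b}(s)$ of branches of Coin$(j,s,b)$ satisfies
$$
\Lambda_{j,b}\le\Gamma^b\alpha_j(1+AN_jU_j).\tag{9}
$$
This holds for $j=n$, where $\Lambda_{n,b}=1$. Assume it at all stages after $j$, fix $s$, and put
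$$
\psi=N_j\bar a_j=N_jU_j+64k^2/K,\qquad \omega=\min(1,\psi).
$$

*Cost of one flip.* Since $P_jU_{j+1}\le U_j+u_j$, the expected number of branches of Step$(j,j+1,s,e)$ is at most $\Gamma^e\alpha_{j+1}\chi$, where
$$
\chi=1+AN_{j+1}(U_j+u_j)\le1+A/K+(A-16)N_jU_j .\tag{10}
$$
Here we used $2^{-1/k}\le1-1/(2k)$. Note also that $\chi\le1+A\psi$.

The expected number of branches of Step$(j,j^+,s,e)$ is at most $\Gamma^e\alpha_{j+1}(1+\psi)$. For $j^+=n$ there is only one branch. Otherwise the bound follows from (6) and $AN_{j+m}=N_j$.

*Number of flips.* Fix an output level $e$. Regard all test outcomes as drawn in advance, independently of $X$. The test $T_r$ is run only if $X_{e-r}=1$, or if $X_{e-r'}=1$ for the smallest passing index $r'>r$. By Lemma 3 this event has probability at most $2p_{e-r}$, and it is independent of the randomness in $T_r$.

Recall that $p_{e-r}\le a_e\le\bar a_j$. By Lemma 2, the expected number of flips spent on $T_r$ is thus at most $2\cdot2^r\omega$.

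The final Race or Walk with index $r$ is run with probability $p_{e-r}\mathbb P(r^*=r)\le p_{e-r}2^r\omega$. By Lemma 2, it contributes at most $\omega$ expected flips if $r=0$, and at most $2k2^r\omega$ if $r\ge1$. In expectation, level $e$ therefore uses at most $3\omega$ flips of the $a_e$-coin and at most $4k2^r\omega$ flips of the $p_{e-r}$-coin, for each $r\ge1$.

*Total cost.* The decision to make a flip precedes the randomness of that flip, so Wald's identity applies. Adding the initial draw of $X$ gives
$$
\frac{\Lambda_{j,b}}{\Gamma^b\alpha_{j+1}}\le\chi+\sum_{e=1}^b\Gamma^{e-b}\Big(3\omega(1+\psi)+4k\omega\chi\sum_{r\ge1}(2/\Gamma)^r\Big).
$$
The two geometric sums are at most $2$ and $4/\Gamma$. Moreover, $\omega(1+\psi)\le2\psi$ and $\omega\chi\le(1+A)\psi$. The right-hand side is therefore at most
$$
\chi+12\psi+\frac{32k(1+A)}{\Gamma}\psi\le\chi+14\psi .
$$
By (10), this is at most
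$$
1+\frac{32k+896k^2}{K}+(A-2)N_jU_j\le\Big(1+\frac{1000k^2}K\Big)(1+AN_jU_j),
$$
which proves (9). ∎

### Proof of Lemma 4

As $H\to\infty$, we have $\theta\to0$, $g\to\infty$ and $\kappa^{2g}\to1$. We may assume $\kappa^{2g}\le2$. By (7) and (8), the time needed to reach a final leaf is
$$
\sum_{j=1}^g\Big(1+\sum_i\Delta_{j,i}\Big)\le\sum_{j=1}^g\frac{19\theta^2w_j}{\lambda}\le\frac{38\theta^2H}{\lambda}=o(H).
$$
Up to that time, the discount factor $\gamma^t$ is $1-o(1)$, and in particular at least $1/2$.

*The case $z=0$.* For a vertex $v$, let $\Phi(v)\ge0$ be the optimal expected sum of $\gamma^t(R(S_t)-\lambda)$ from arrival at $v$ until stopping. Time is counted from the top root, and immediate stopping is allowed. We claim that a leaf of generation $j$ has $\Phi=0$ if its bit is 0, and $\Phi\le\kappa^{2(g-j)}w_j$ if its bit is 1. The top root counts as a leaf of generation 0.

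The claim holds for $j=g$. Assume it for $j$, and let $\bar w=\kappa^{2(g-j)}w_j\le2w_j$. Every vertex in a block of generation $j$ has $\Phi\le\bar w$. Crossing layer $i$ incurs a discounted charge of at least $\lambda\Delta_{j,i}/2\ge\kappa x_i\bar w$.

Consider a vertex $v$ directly above layer $i$ whose path from its hub is unmarked. If its outgoing edges have marking probability $p$, regularity gives
$$
\Phi(v)\le\big(\kappa(p-x_i)\bar w+\max\Phi(v')\big)^+ ,
$$
where the maximum is over children reached by unmarked edges, and is zero if there are none. Leaves with unmarked paths have $\Phi=0$. Working upwards, ordinary and empty hubs have $\Phi=0$, and $i$-dense hubs have $\Phi\le\kappa y_i\bar w$.

A block root with bit 0 therefore has $\Phi=0$. One with bit 1 has
$$\Phi\le\kappa\Big(\rho+\kappa\sum_i\pi_i\theta y_i\Big)\bar w\le\kappa^2\varphi\bar w.$$
This proves the claim. For $z=0$ it gives $\Phi(s)=0$, so $\nu(s)\le\lambda$.

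*The case $z=1$.* Use the following rule. From a block root, move to a hub. From a full hub, continue to a leaf. From an $i$-dense hub, continue until layer $i$ has been crossed, and go on to a leaf exactly when that edge is marked. Stop at every other hub. After reaching a final leaf, never stop. For a fixed realization, this is the hitting time of a set of states, and hence a stopping time.

The rule enters only blocks and corridors with bit 1. It completes generation $j$ with probability between $\kappa^{-2j}\varphi^j$ and $\kappa^{2j}\varphi^j$. Since $\gamma^h\ge1-\lambda-o(1)$, its expected discounted reward is at least $(1-\lambda-o(1))w_0$. Its expected discounted time from the final leaves onwards is at most $(1+o(1))w_0$.

Given that the rule enters generation $j$, its expected time there is at most
$$
1+\kappa^2\varphi\sum_i\Delta_{j,i}+\kappa\sum_i\pi_i\theta\sum_{l\le i}\Delta_{j,l}
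\le1+\frac{36\theta^2w_{j-1}}\lambda+\frac{18L\theta^4w_j}\lambda
\le1+\frac{17L\theta^2w_{j-1}}\lambda .
$$
Here we used $\sum_{l\le i}x_l\le2x_i$, $\pi_i\theta x_i=\theta^4/2$, $\varphi\ge4\theta^2$ and $L\ge3$. Multiply by the entry probability, which is at most $2\varphi^{j-1}$, and sum over $j$. By (8) and the choice of $\beta$, the expected time before the corridors is at most
$$
4+34gL\theta^2w_0/\lambda\le(\lambda+o(1))w_0 .
$$
Hence, for large $H$,
$$\nu(s)\ge\frac{1-\lambda-o(1)}{1+\lambda+o(1)}\ge1-3\lambda.\qquad∎$$

### Proof of Lemma 5

We first construct a sampler for one block with root bit $z$.

*Reduction to a sequence of vectors.* To each hub attach vectors $\xi_1,\xi_2,\ldots\in\{0,1\}^L$. Given the type of the hub, all their coordinates are independent, and coordinate $i$ has the marking probability of layer $i$. At the $t$-th query below the hub, every edge on the queried path whose status is still undecided takes its mark from the corresponding coordinate of $\xi_t$. Given the type, each edge receives a fresh independent mark. This produces the correct law under any adaptive strategy.

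Let $\mathcal M_0$ be the law of the sequence for an ordinary hub. For $i\ge1$, let $\mathcal M_i$ be the mixture of the $i$-dense and $i$-empty laws with weights $\theta$ and $1-\theta$. Put
$$\mathcal M=(1-\rho)^{-1}\sum_{i=0}^L\pi_i\mathcal M_i.$$
If $z=0$, the sequence has law $\mathcal M_0$. If $z=1$, it consists entirely of ones with probability $\rho$, and otherwise has law $\mathcal M$.

*The sampler for one block.* At the first query below a hub, toss a coin with mean $\rho$. On a head, read $z$. Then use all ones if $z=1$, and $\mathcal M_0$ if $z=0$.

On a tail, generate the vectors one at a time. For each vector, draw a pair from a maximal coupling of its conditional laws under $\mathcal M_0$ and $\mathcal M$, given the earlier vectors. If the two agree, use the common value. Otherwise read $z$ and use the corresponding one. In addition, read $z$ as soon as the vectors of this hub contain two ones in total. Different hubs use independent randomness. The sampler is exact by construction.

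*The probability of reading $z$.* Since $\theta y_i=x_i$, the first vector has the same law under $\mathcal M$ and $\mathcal M_0$. By (7), a first query reads $z$ with probability at most
$$\rho+\tfrac12\Big(\sum_ix_i\Big)^2\le\rho(1+\theta^2).$$

Now suppose that $t\ge1$ vectors have been generated for the hub and $z$ has not been read. These vectors contain at most one 1. Under $\mathcal M$, the conditional law of the next vector is a mixture of its conditional laws under the $\mathcal M_i$, with posterior weights $\hat\pi_i$. For $i\ge1$, the $i$-th of these laws differs from the ordinary one only in the mean $q_i$ of coordinate $i$. The coupling therefore disagrees with probability at most $\sum_{i\ge1}\hat\pi_i|q_i-x_i|$.

If coordinate $i$ has shown no 1, the posterior probability of the dense type under $\mathcal M_i$ is at most $\theta$. Then $0\le q_i\le x_i\le\theta^2$. All such coordinates together contribute at most $\theta^2$.

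At most one coordinate $i$ has shown a 1. For it, $q_i=y_i$, and the likelihood ratio of the history under $\mathcal M_i$ against $\mathcal M_0$ is
$$
\theta\,\frac{y_i}{x_i}\Big(\frac{1-y_i}{1-x_i}\Big)^{t-1}\le1 .
$$
Thus $\hat\pi_i\le\pi_i/\pi_0\le2\pi_i$, and this coordinate contributes at most $2\pi_iy_i=\theta^2$.

Finally, the coupled vectors agree and are nonzero with probability at most $\sum_ix_i\le2\theta^2$. The total probability of reading $z$ is at most $4\theta^2=\rho$.

*Composition.* We use induction on the number of generations. Attach an independent sampler for $g-1$ generations to each leaf of the top block. When one of them first needs its root bit, it queries the sampler of the top block.

By exactness of the top sampler, its leaf bits may be regarded as drawn in advance. Given those bits, each lower sampler may in turn be replaced by a subtree drawn in advance. The combined sampler is therefore exact.

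Given the past, a query to a final leaf causes a new query to the top block with probability at most $(\rho(1+\theta^2))^{g-1}$. That query uses fresh randomness and reads $z$ with probability at most $\rho(1+\theta^2)$. The product of these bounds is $\zeta$. ∎

## Appendix B: Notation table

| Symbol | Meaning | Defined in |
|---|---|---|
| $H$ | Effective horizon $1/(1-\gamma)$ | Abstract |
| $\nu(s)$, $Q(\gamma,\varepsilon,\delta)$ | Gittins index and its sample complexity | Sec. 2 |
| $k$, $n$, $t_j$ | Grid resolution, number of stages, grid times | Sec. 3.1 |
| $d_j$, $u_j$ | Termination probability in stage $j$ and its upper bound | Sec. 3.1 |
| $P_j$, $U_j^\mu$ | Stage operator and stopping value at charge $\mu$ | Sec. 3.1 |
| $B$, $m$, $N_j$ | Number of levels, look-ahead, basic test length | Sec. 4 |
| $V_{j,e}$, $p_e$, $a_e$ | Means of the output, continuation and look-ahead coins | Sec. 4 |
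| $\Gamma$, $\alpha_j$ | Cost factors for levels and stages | Sec. 4.2 |
| $L$, $g$ | Layers per block and number of generations | Sec. 5.1 |
| $\varphi$, $\zeta$ | Value factor per generation and bound on the probability of reading $z$ | Sec. 5 |
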